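# Competition Among Selfish Proxies: Near-Optimal Delegation When Votes Are Missing Independently at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** In proxy voting with incomplete votes, a voter may delegate to a proxy who agrees with her on the few proposals she has examined, and the proxy then votes for her on all proposals. Known guarantees rely on altruistic proxies who know the voters' hidden opinions. We ask whether competition can replace both assumptions. Our proxies maximize their delegated weight, and voters choose the closest acceptable proxy. Each proposal is examined independently, with its own positive probability, regardless of the voter's opinions. We prove that if the voters of a large electorate examine $s$ proposals on average, then with $\exp(\tilde O((s+1)/\varepsilon))$ proxies every pure Nash equilibrium elects a proposal whose true approval share is within $\varepsilon$ of the best. This bound depends neither on the number $m$ of proposals nor on how rarely the best one is examined. It extends in expectation to mixed equilibria if there are also $\Omega(\varepsilon^{-2}\log m)$ proxies. Exponential dependence on $s$ is necessary under the strictest agreement threshold, and exponential dependence on $1/\varepsilon$ is necessary under every threshold. Without independence across proposals, a constant loss can persist with arbitrarily many proxies.

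**Keywords:** Computational Social Choice; Proxy Voting; Incomplete Preferences; Price of Anarchy

## 1 Introduction

A blockchain treasury or a civic platform may put thousands of proposals before voters who each read a handful. A direct vote then measures visibility as much as support. A proposal that everyone would like can lose because almost nobody has opened it.

Amanatidis et al. (2023) studied delegation as a remedy. In their model, *delegation representatives (dReps)* advertise complete ballots, and a voter delegates if some ballot is close enough to the opinions she has formed. Their guarantees concern dReps who know every hidden opinion and cooperate to elect the best proposal. They show that attracting many voters does not by itself produce a good outcome, and they suggest that self-interested dReps may need incentives to pursue one.

Delegated weight, however, is what a system can most easily observe and reward. We study what happens when many dReps compete for it and care about nothing else. Even a rarely read proposal gives each dRep a reason to please its few readers, and the position she takes is then cast on behalf of all her delegators. Competition therefore extrapolates from a small audience to the whole electorate. We determine how accurate this extrapolation is.

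### 1.1 Our Setting and Contribution

We keep the ballots, agreement thresholds and approval rule of Amanatidis et al. (2023), and ask:

> *"Can dReps who only want to be delegated to, and who have no access to hidden preferences, elect a nearly optimal proposal? If so, how many of them does it take?"*

**The Competitive Scenario.** Our main result makes three assumptions.

1. Each dRep maximizes her delegated weight. This payoff depends on the voters only through their revealed ballots.
2. A voter delegates to the closest dRep she accepts, splitting her weight evenly in case of ties.
3. A voter examines each proposal $j$ with probability $a_j>0$, independently of the other proposals and of her opinions.

The intrinsic preferences, the probabilities $a_j$ and the agreement threshold are arbitrary. Under the third assumption, a central authority could estimate support by dividing approvals by readership. Our question is whether the unmodified election reaches the same answer through the dReps' self-interest.

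**Our Results.** Let $s=\sum_j a_j$ be the average number of examined proposals. Our main result (Theorem 4) is that

$$\exp\!\big(O\big((s+1)\,\varepsilon^{-1}\log^{5/2}(1/\varepsilon)\big)\big)$$

dReps ensure that, in every pure equilibrium, the winner's true approval share is within $\varepsilon$ of the optimum. In fact, every proposal receives nearly its true share. With $\lambda$ dReps, mixed equilibria lose a further $O(\sqrt{\log m/\lambda})$ in expectation. We prove this for a large electorate and transfer it to finite random ones in Corollary 1.

The exponent is essentially optimal in each parameter when the other is fixed. If voters demand full agreement, $2^{\Omega(s)}$ dReps are necessary (Proposition 1). For every threshold, $\exp(\Omega(\varepsilon^{-1}\log(1/\varepsilon)))$ are necessary, even for $s\le2$ (Theorem 5).

Far fewer dReps give a coarser guarantee. Once $\lambda\gg e^s$, a proposal with true share $p$ receives between roughly $p^2$ and $2p-p^2$ (Theorem 2). This range is exact when attention to the other proposals may be correlated, in which case no number of dReps guarantees near-optimality (Proposition 3).

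### 1.2 Related Work

The closest work is that of Amanatidis et al. (2023). Their guarantees are multiplicative and allow revealed sets to depend on opinions, but require informed, cooperative dReps. Ours are additive and require random revealed sets, but hold at every equilibrium of selfish dReps. Dargaj et al. (2026) classify the complexity of choosing ballots that attract all voters. Birmpas et al. (2024) and Beccuti and Schneider (2026) study rewards for dReps who exert costly effort on a single binary decision.

In location games, many competitors are known to reproduce the distribution of their customers (Osborne and Pitchik, 1986; Núñez and Scarsini, 2017). Frongillo et al. (2026) prove this for a general class of games, once the players are numerous enough to occupy every voter's ideal position. Our Lemma 1 is a statement of this kind, proved by a standard fixed-deviation argument (cf. Roughgarden, 2015). It cannot settle our question, since there may be far more proposals than dReps, and the whole readership of the best proposal may fit inside its error term. Day and Johnson (2024) study two competitors on the hypercube with complete ballots.

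Our tools come from approximation theory. Short samples are known to determine a mixture approximately through its moments (Rabani et al., 2014). We use the Fejér–Korovkin kernel (Korovkin, 1960), with an error estimate and a dyadic decomposition familiar from quantum mean estimation (Brassard et al., 2002; Montanaro, 2015). Our lower bound uses moment matching against the absolute value (Lepski et al., 1999), with a binomial witness in the style of Špalek (2008).

## 2 Election Framework and Definitions

**Proposals and Voters.** Let $C=\{1,\dots,m\}$ be the proposals. The voters have total weight $1$. Each has *intrinsic preferences* $x\in\{0,1\}^C$ and a *revealed set* $S\subseteq C$, and her *revealed ballot* is $(S,x_S)$. For a measure $\tau$ on $\{0,1\}^C$, let $\tau_S$ be its marginal on $S$, and let $\tau[j]=\tau\{t:t(j)=1\}$. If $\mu$ is the distribution of intrinsic preferences, the intrinsic score of $j$ is $sc(j)=\mu[j]$, and $\mathrm{opt}=\max_j sc(j)$.

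**Attention.** An *instance* consists of $\mu$ and a distribution $\nu$ of revealed sets. The voters with preferences $x$ and revealed set $S$ have weight $\mu(x)\nu(S)$, as in a large electorate whose attention is unrelated to its opinions. Expectations over $S$ refer to $\nu$. We write

$$a_j=\Pr[j\in S],\qquad \alpha=\min_j a_j,\qquad s=\sum_j a_j,\qquad K=\mathbb E_S\,2^{|S|}.$$

**Definition 1.** Proposal $j$ is *independently examined* if $a_j>0$ and the event $j\in S$ is independent of $S\setminus\{j\}$. An instance has *independent attention* if this holds for all proposals. In that case $K=\prod_j(1+a_j)\le e^s$.

**dReps and Agreement Threshold.** There are $\lambda$ dReps, who advertise types $D=(t_1,\dots,t_\lambda)$ in $\{0,1\}^C$. A voter with $|S|=\ell$ accepts $t$ if $x_S$ and $t_S$ are at Hamming distance at most $\lfloor(\ell-k(\ell))/2\rfloor$. The threshold $k$ is any function with $0\le k(\ell)\le\ell$. It includes *majority agreement*, $k(\ell)=0$, and *full agreement*, $k(\ell)=\ell$.

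A voter splits her weight evenly among the closest dReps she accepts. If she accepts none, she votes directly for her revealed approvals. A dRep *matches* the voter if $t_S=x_S$. Under every threshold, a matched voter delegates exactly to the dReps who match her.

**Approval Voting Winners.** The score $\widehat{sc}_D(j)$ is the weight delegated to dReps who approve $j$, plus the weight of its direct approvals. The winner $\mathrm{win}(D)$ has the highest score, with ties broken arbitrarily. The *loss* of $D$ is $\mathrm{opt}-sc(\mathrm{win}(D))$. It is at most $2\max_j|\widehat{sc}_D(j)-sc(j)|$.

**Equilibria.** A dRep's payoff is her delegated weight. Independent mixed strategies $\sigma_1,\dots,\sigma_\lambda$ form an *$\eta$-equilibrium* if no dRep can gain more than $\eta/\lambda$ in expectation by deviating. An *equilibrium* has $\eta=0$. Mixed equilibria always exist. Under full agreement, the game is a congestion game whose resources are the revealed ballots, so pure equilibria exist as well (Rosenthal, 1973).

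For a given $\eta$-equilibrium we use the notation

$$\tau=\frac1\lambda\sum_r\sigma_r,\qquad \delta=\frac K\lambda+\eta,\qquad \Delta(\mu,\tau)=\mathbb E_S\|\mu_S-\tau_S\|_1.$$

We set $\beta=0$ if all strategies are pure, and $\beta=\sqrt{\ln(2m)/(2\lambda)}$ otherwise.

Independent attention does not rescue direct voting.

**Example 1.** One proposal has score $1$ and attention $\varepsilon/2$. Another has score $\varepsilon$ and attention $1$. Direct voting elects the second, with loss $1-\varepsilon$, although $s\le2$.

## 3 Theoretical Findings

We begin by observing that long ballots can require many dReps, whatever their motives.

**Proposition 1.** For every $s\ge4$ there is an instance with independent attention and at most $s$ examined proposals on average in which, under full agreement, every choice of $\lambda\le2^{\lfloor s\rfloor-4}$ types has loss $1/2$.

*Proof.* Take $\lfloor s\rfloor-1$ proposals that everyone examines, with uniformly distributed opinions. Add a proposal $w$ with $sc(w)=1$ and $a_w=1/8$. Each dRep is accepted by weight at most $2^{1-\lfloor s\rfloor}$, so at most $1/8$ is delegated. Thus $w$ receives at most $1/4$, while every other proposal receives at least $3/8$. ∎

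Our positive results rest on three lemmas, valid for all instances and thresholds. For $y\in\{0,1\}^S$, define

$$\tilde\tau_S(y)=\tau_S(y)+\frac1\lambda,\qquad \rho_S(y)=\frac{\mu_S(y)}{\tilde\tau_S(y)}.$$

Suppose that one dRep advertises $t$ while the others keep their strategies. The expected number of others who agree with $t$ on $S$ is at most $\lambda\tau_S(t_S)$. By Jensen's inequality, her expected weight from voters with revealed set $S$ is at least

$$\frac{\nu(S)\,\mu_S(t_S)}{1+\lambda\tau_S(t_S)}=\frac{\nu(S)\,\rho_S(t_S)}{\lambda}.\tag{1}$$

**Lemma 1.** Every $\eta$-equilibrium satisfies $\Delta(\mu,\tau)\le3\sqrt\delta$.

*Proof.* We may assume $\delta\le1$. Each dRep can deviate to a type drawn from $\mu$. The payoffs sum to at most $1$, so (1) gives $\mathbb E_S\sum_y\mu_S(y)\rho_S(y)\le1+\eta$. Since $\mathbb E_S\sum_y\tilde\tau_S(y)=1+K/\lambda$,

$$\mathbb E_S\sum_y\tilde\tau_S(y)\,(\rho_S(y)-1)^2\le(1+\eta)-2+(1+K/\lambda)=\delta.$$

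By Cauchy–Schwarz, $\mathbb E_S\|\mu_S-\tilde\tau_S\|_1\le\sqrt{2\delta}$. Replacing $\tilde\tau$ by $\tau$ adds at most $K/\lambda\le\sqrt\delta$. ∎

**Lemma 2.** If $\hat\tau$ is the empirical distribution of the types in $D$, then $|\widehat{sc}_D(j)-\hat\tau[j]|\le\Delta(\mu,\hat\tau)/2$ for all $j$. In every $\eta$-equilibrium,

$$\mathbb E\max_j\big|\widehat{sc}_D(j)-\tau[j]\big|\le2\sqrt\delta+\beta.$$

*Proof.* Let $f_S(y)\in[0,1]$ be the fraction of her weight that a voter with ballot $(S,y)$ contributes to $j$. Then $\widehat{sc}_D(j)=\mathbb E_S\sum_y\mu_S(y)f_S(y)$. If $\hat\tau_S(y)>0$, then $f_S(y)$ is the fraction of matching dReps who approve $j$. Hence $\hat\tau[j]=\mathbb E_S\sum_y\hat\tau_S(y)f_S(y)$, which proves the first statement.

For pure strategies $\hat\tau=\tau$, and Lemma 1 finishes the proof. For mixed strategies, $\hat\tau_S(y)$ has mean $\tau_S(y)$ and variance at most $\tau_S(y)/\lambda$. Cauchy–Schwarz gives $\mathbb E\,\Delta(\tau,\hat\tau)\le\sqrt{K/\lambda}$, so $\mathbb E\,\Delta(\mu,\hat\tau)\le4\sqrt\delta$. Each $\hat\tau[j]$ is an average of $\lambda$ independent bits, so the sub-Gaussian maximal inequality gives $\mathbb E\max_j|\hat\tau[j]-\tau[j]|\le\beta$. ∎

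It remains to compare $\tau[j]$ with $sc(j)$. Lemma 1 only bounds their difference by $3\sqrt\delta/(2a_j)$, and some $a_j$ is at most $s/m$. The next lemma gives a condition from which $a_j$ disappears at an exact equilibrium. When $j$ is fixed, we write $T=S\setminus\{j\}$ and $T+j=T\cup\{j\}$.

**Lemma 3.** If $j$ is independently examined, every $\eta$-equilibrium satisfies

$$\mathbb E_{t\sim\tau}\max_{b\in\{0,1\}}\mathbb E_T\,\rho_{T+j}(t_T,b)\le1+\eta/a_j.$$

*Proof.* Let dRep $r$ draw $t\sim\sigma_r$ and replace $t(j)$ by the maximizing $b$. Voters who do not examine $j$ delegate as before. By (1), the others give her at least $(a_j/\lambda)\,\mathbb E_{t\sim\sigma_r}\max_b\mathbb E_T\,\rho_{T+j}(t_T,b)$. Before the deviation, those voters gave at most $a_j$ to all dReps together. Sum the equilibrium conditions over $r$ and divide by $a_j$. ∎

### 3.1 A Coarse Guarantee and Its Tightness

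Even the deviations that always approve $j$, or always reject it, constrain its score.

**Theorem 2.** Under any threshold, if $j$ is independently examined and $p=sc(j)$, then every equilibrium satisfies

$$p^2-4\sqrt{K/\lambda}\ \le\ \tau[j]\ \le\ 2p-p^2+4\sqrt{K/\lambda}.$$

Under independent attention, every equilibrium therefore satisfies

$$\mathrm{opt}^2+\mathbb E\big[(1-sc(\mathrm{win}(D)))^2\big]\le1+12\sqrt{e^s/\lambda}+2\beta.$$

*Proof.* We may assume $\delta=K/\lambda\le1$. Write $\Delta=\Delta(\mu,\tau)$. Taking $b=1$ in Lemma 3 gives $\mathbb E_T\sum_y\tau_T(y)\rho_{T+j}(y,1)\le1$. Also, $\mathbb E_T\sum_y\tilde\tau_{T+j}(y,1)\le\tau[j]+\delta$. By Cauchy–Schwarz,

$$\sqrt{\tau[j]+\delta}\ \ge\ \mathbb E_T\sum_y\sqrt{\tau_T(y)\,\mu_{T+j}(y,1)}\ \ge\ \mathbb E_T\sum_y\min\{\tau_T(y),\mu_{T+j}(y,1)\}\ \ge\ p-\frac\Delta2.$$

The last step uses $\mu_{T+j}(y,1)\le\mu_T(y)$ and $\mathbb E_T\|\mu_T-\tau_T\|_1\le\Delta$. Hence $\tau[j]\ge p^2-\Delta-\delta\ge p^2-4\sqrt\delta$. Taking $b=0$ similarly gives $1-\tau[j]\ge(1-p)^2-4\sqrt\delta$.

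For the last statement, apply the first bound to an optimal proposal $w$ and the second to the winner. Lemma 2 gives $\mathbb E(\tau[w]-\tau[\mathrm{win}(D)])\le4\sqrt\delta+2\beta$, and adding the three inequalities completes the proof. ∎

In particular, if attention is independent and some proposal is unanimously supported, $O(e^s/\varepsilon^4)$ dReps give loss at most $\varepsilon$ in every pure equilibrium.

Our constructions of bad equilibria use the following observation.

**Observation 1.** Consider a pure profile with $\mu_S=\tau_S$ in which every voter with revealed set $S$ is matched by at least two dReps. Then a dRep who changes her type on $S$ loses at least $\nu(S)/\lambda^2$ from these voters.

Indeed, she initially receives $\nu(S)/\lambda$ from them, and they all remain matched after the change. If $N\le\lambda-1$ other dReps share her new restriction to $S$, she now receives $\nu(S)N/(\lambda(N+1))$.

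**Proposition 3.** Fix any threshold and any rational $p\in(0,1)$. For arbitrarily large $\lambda$, there is an instance with revealed sets of size at most $2$, an independently examined proposal $w$ with $sc(w)=p$, and a pure equilibrium with $\tau[w]=p^2$. The value $2p-p^2$ is attained as well. For $p=3/5$, the first equilibrium has loss $1/5$.

*Proof.* Write $p=u/v$, put $M=u+v$, and let $\lambda$ be a multiple of $2v^2M$. The proposals are $w$ and $M$ *markers* arranged in a cycle. Weight $p$ approves only $w$, and weight $1-p$ approves exactly the markers. Each voter examines one uniformly random marker and, independently, examines $w$ with probability $a=1/(2M\lambda^2)$.

A fraction $p^2$ of the dReps approve only $w$. Each remaining dRep rejects $w$ and $u$ consecutive markers and approves the other markers, with all $M$ intervals used equally often. Every marker is then rejected by a fraction $p^2+(1-p^2)\frac{p}{1+p}=p$ of the dReps. Thus $\mu_S=\tau_S$ for every revealed set $S\not\ni w$. Moreover, every voter is matched at least twice.

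By Observation 1, changing a marker loses at least $(1-a)/(M\lambda^2)\ge a$ from voters who do not examine $w$. It gains at most $a$ from the others.

Now consider changing only $w$. A dRep who approves $w$ would lose all her weight from its readers. For a dRep who rejects $w$, that weight would change from $\frac{a}{(1+p)\lambda}$ to $\frac{ap}{1+p}\cdot\frac{p}{\lambda p^2+1}$, which is smaller. So the profile is an equilibrium.

Applying the construction to $1-p$ and exchanging $0$ and $1$ on $w$ gives the value $2p-p^2$. Finally, by Lemma 2 every score is within $a$ of $\tau[j]$. For $p=3/5$ we have $\tau[w]=9/25$, against $10/25$ for each marker, so a marker of intrinsic score $2/5$ wins. ∎

### 3.2 Independent Attention

In Proposition 3, a dRep can resemble a supporter of $w$ to some voters and an opponent to others, because nobody examines two markers together. Under independent attention, occasional longer ballots expose such inconsistencies. This leads to our main result.

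**Theorem 4.** There is an absolute constant $c_0$ with the following property. Consider any instance with independent attention, any threshold, any $\varepsilon\in(0,1/2]$, and

$$\lambda\ge\exp\!\big(c_0\,(s+1)\,\varepsilon^{-1}\ln^{5/2}(1/\varepsilon)\big).$$

Then every equilibrium, and more generally every $(\alpha/\lambda)$-equilibrium, satisfies

$$\mathbb E\max_j\big|\widehat{sc}_D(j)-sc(j)\big|\le\varepsilon/2+\beta.$$

Its expected loss is therefore at most $\varepsilon+2\beta$.

Lemma 3 says that re-optimizing coordinate $j$ is unprofitable for a type drawn from $\tau$. We will show that a truncated version of this profit is also small for a type drawn from $\mu$. For such a type, keeping its own opinion on $j$ already earns a profit that measures the mismatch on $j$.

The passage from $\tau$ to $\mu$ goes through polynomials. Call a function of the form $t\mapsto\mathbb E_S\,h(S,t_S)$, with $|h|\le1$, a *poll*.

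**Lemma 4.** Under independent attention, if $Z$ is a product of at most $q\ge1$ polls, then for every $B>0$,

$$|\mathbb E_\mu Z-\mathbb E_\tau Z|\le q^B\Delta(\mu,\tau)+2e^{2qs-B}.$$

*Proof.* Pad the product with constant factors so that there are exactly $q$. Write it as an expectation over $q$ independent revealed sets, with union $U$. For fixed sets, the integrand depends only on $t_U$ and is bounded by $1$ in absolute value. The difference is thus at most $\mathbb E_U\|\mu_U-\tau_U\|_1$.

The set $U$ contains each $j$ independently, with probability $1-(1-a_j)^q\in[a_j,qa_j]$. Hence $\Pr[U=S]\le q^{|S|}\nu(S)$, and sets of size at most $B$ contribute at most $q^B\Delta(\mu,\tau)$. The rest contribute at most $2\Pr[|U|>B]\le2e^{-B}\,\mathbb E\,e^{|U|}\le2e^{2qs-B}$. ∎

For $\xi\in(0,1/2]$, set

$$I=\lceil\log_2(1/\xi)\rceil,\qquad L=4(I+1),\qquad d=\lceil8\sqrt L/\xi\rceil,\qquad q=Ld.\tag{2}$$

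**Lemma 5.** Assume independent attention and $\Delta(\mu,\tau)\le q^{-q(2s+6)}$. Let $g^0,g^1$ map revealed ballots to $[-1,1]$, and define

$$\Phi^\pm(t)=\max_{b\in\{0,1\}}\mathbb E_S\big[2g^b(S,t_S)\pm g^b(S,t_S)^2\big].$$

Then $\mathbb E_\mu\Phi^-\le\mathbb E_\tau\Phi^++3\xi^2$.

*Proof.* We construct a low-degree polynomial in polls that lies approximately between $\Phi^-$ and $\Phi^+$.

*Decomposition.* A nonzero number $g$ has scale $i\in\{0,\dots,I-1\}$ if $2^{-i-1}<|g|\le2^{-i}$, and scale $I$ if $|g|\le2^{-I}$. For each $b$, sign $\varsigma\in\{\pm1\}$ and scale $i$, let

$$z_{b,\varsigma,i}(t)=\mathbb E_S\big[2^i|g^b|\cdot\mathbf 1\{g^b\text{ has sign }\varsigma\text{ and scale }i\}\big]\in[0,1],$$

where $g^b=g^b(S,t_S)$. These $L$ polls satisfy

$$\sum_{\varsigma,i}\varsigma2^{-i}z_{b,\varsigma,i}=\mathbb E_S\,g^b,\qquad \sum_{\varsigma,i}4^{-i}z_{b,\varsigma,i}\le2\,\mathbb E_S(g^b)^2+\xi^2.\tag{3}$$

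Define $F(z)=\max_b2\sum_{\varsigma,i}\varsigma2^{-i}z_{b,\varsigma,i}$ on $[0,1]^L$. Note that $|F|\le4$.

*Smoothing.* The Fejér–Korovkin density on $[-\pi,\pi]$ is proportional to $\big|\sum_{n=0}^d\sin\frac{(n+1)\pi}{d+2}\,e^{\mathrm in\varphi}\big|^2$. It is an even trigonometric polynomial of degree $d$ with $\mathbb E\cos\varphi=\cos\frac{\pi}{d+2}$ (Korovkin, 1960). Consequently, $\chi=|\sin(\varphi/2)|$ satisfies $\mathbb E\chi^2\le5/(2d^2)$.

Index the polls by $l=1,\dots,L$ and write $z_l=\sin^2(\theta_l/2)$. Draw independent $\varphi_l$ from this density, and put

$$\hat z_l=\sin^2\frac{\theta_l+\varphi_l}{2},\qquad Q(t)=\mathbb E_\varphi F(\hat z).$$

The identity $\sin^2(x+y)-\sin^2x=\sin y\,\sin(2x+y)$ gives $|\hat z_l-z_l|\le2\sqrt{z_l}\,\chi_l+\chi_l^2$. For a poll of scale $i$, the arithmetic–geometric mean inequality then yields

$$2\cdot2^{-i}|\hat z_l-z_l|\le\tfrac12\,4^{-i}z_l+10\chi_l^2.$$

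By (3), the term of $F(\hat z)$ indexed by $b$ differs from $2\,\mathbb E_S\,g^b$ by at most $\mathbb E_S(g^b)^2+\xi^2/2+10\sum_l\chi_l^2$. Take the maximum over $b$ and then the expectation over $\varphi$. Since $25L/d^2\le\xi^2/2$, we obtain

$$\Phi^--\xi^2\le Q\le\Phi^++\xi^2.\tag{4}$$

*Degree and coefficients.* As a function of $\theta$, $Q$ is the convolution of the product density with a function that is bounded by $4$ and even in each variable. Hence

$$Q=\sum_{n\in\{-d,\dots,d\}^L}\hat Q_n\prod_l\cos(n_l\theta_l),\qquad|\hat Q_n|\le4.$$

Here $\cos(n_l\theta_l)$ is the Chebyshev polynomial of degree $|n_l|$ in the poll $1-2z_l$. By the Chebyshev recurrence, its coefficients have absolute sum at most $3^{|n_l|}$. Since $\sum_{n=-d}^d3^{|n|}\le9^d$, the function $Q$ is a linear combination of products of at most $q$ polls, with absolute coefficient sum at most $4\cdot9^q$. Lemma 4 with $B=q(2s+4)$ gives

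$$|\mathbb E_\mu Q-\mathbb E_\tau Q|\le4\cdot9^q\big(q^{-2q}+2e^{-4q}\big)\le12e^{-q}\le\xi^2,$$

because $q\ge64/\xi$. Together with (4), this proves the lemma. ∎

*Proof of Theorem 4.* Use (2) with $\xi=\varepsilon/10$. Then $q\ln q=O(\varepsilon^{-1}\ln^{5/2}(1/\varepsilon))$, so a suitable $c_0$ ensures $\lambda\ge q^{q(5s+13)}$. Put $\delta_0=e^s/\lambda$, and note that $\delta_0\le q^{-q(4s+13)}\le\xi^2/10$. Both $K/\lambda$ and $\eta/\alpha$ are at most $\delta_0$. By Lemma 1, $\Delta(\mu,\tau)\le3\sqrt{2\delta_0}\le q^{-q(2s+6)}$, so Lemma 5 applies.

For $\rho\ge0$, let $g=g(\rho)=\min\{\sqrt\rho,2\}-1\in[-1,1]$. Then

$$2g+g^2\le\rho-1,\qquad \rho\,(2g-g^2)\ge\rho-1+g^2,\qquad \max\{1-\rho,0\}\le2|g|.\tag{5}$$

For $\rho\ge4$ these are immediate. For $\rho\le4$, substitute $\rho=(1+g)^2$. The first becomes an equality, the second becomes $g^2\ge g^4$, and the third follows from $1-\rho=-2g-g^2$.

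Fix $j$, and apply Lemma 5 with $g^b(S,t_S)=g(\rho_{T+j}(t_T,b))$. The first inequality in (5) and Lemma 3 give $\mathbb E_\tau\Phi^+\le\delta_0$.

In what follows, sums range over $\{0,1\}^{T+j}$ and we omit the subscript $T+j$. Let $H=\mathbb E_T\sum\tilde\tau\,g(\rho)^2$, and note that $\mathbb E_T\sum\tilde\tau\le1+2\delta_0$. Choosing $b=x(j)$ in $\Phi^-(x)$ and using the second inequality in (5),

$$\mathbb E_\mu\Phi^-\ \ge\ \mathbb E_T\sum\tilde\tau\rho\,(2g-g^2)\ \ge\ \mathbb E_T\sum\tilde\tau\,(\rho-1)+H\ \ge\ H-2\delta_0.$$

Thus $H\le3\xi^2+3\delta_0$. Coordinate $j$ belongs to every set $T+j$, so the error on $j$ is at most the total variation distance on that set. The third inequality in (5) and Cauchy–Schwarz give

$$|\tau[j]-sc(j)|\le\mathbb E_T\sum\max\{\tau-\mu,0\}\le2\,\mathbb E_T\sum\tilde\tau\,|g|\le2\sqrt{(1+2\delta_0)H}\le4\xi.$$

This holds for every $j$. Lemma 2 adds at most $2\sqrt{2\delta_0}+\beta\le\xi+\beta$, for a total of $\varepsilon/2+\beta$. ∎

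Since Theorem 4 covers approximate equilibria, it also applies when the dReps compete over the ballots of a finite electorate.

**Corollary 1.** Let $\nu$, the threshold, $\varepsilon$ and $\lambda$ be as in Theorem 4. Let $n\ge8m\lambda^5/\alpha^2$ equally weighted voters have arbitrary intrinsic preferences and draw their revealed sets independently from $\nu$. With probability at least $1-e^{-m\lambda}$, every equilibrium of the game on the realized ballots has expected loss at most $2\varepsilon+2\beta$.

*Proof.* Let $\mu$ be the empirical distribution of intrinsic preferences. For fixed $D$, each payoff and each score is an average of $n$ independent variables in $[0,1]$, and its mean is the corresponding value in $(\mu,\nu)$. By Hoeffding's inequality, all $(\lambda+m)2^{m\lambda}$ such quantities are within $\alpha/(2\lambda^2)$ of their means, except with probability at most $2(\lambda+m)2^{m\lambda}e^{-4m\lambda}\le e^{-m\lambda}$.

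When this holds, every equilibrium of the realized game is an $(\alpha/\lambda)$-equilibrium of $(\mu,\nu)$. Apply Theorem 4. The error in the scores adds at most $\alpha/\lambda^2\le\varepsilon$ to the loss. ∎

### 3.3 The Cost of Accuracy

The exponential dependence on $1/\varepsilon$ in Theorem 4 cannot be avoided, even for short ballots.

**Theorem 5.** There is an absolute constant $c_1>0$ such that the following holds for every threshold and every sufficiently small $\varepsilon>0$. Some instance with independent attention and $s\le2$ has, for some $\lambda\ge\exp(c_1\varepsilon^{-1}\ln(1/\varepsilon))$, a pure equilibrium with loss greater than $\varepsilon$.

*Proof.* We make the dReps indistinguishable from the voters on any $d$ of $4d$ marker proposals, while their support for the optimal proposal is too low by $\Omega(1/d)$. Throughout, $d$ is a large odd integer, and implied constants are absolute.

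**Claim 1.** There is an absolute rational constant $\gamma>0$ such that, for every odd $d\ge3$, some $\zeta:\{-d,\dots,d\}\to\mathbb Q$ satisfies:

1. $\sum_h\zeta(h)P(h)=0$ for every polynomial $P$ of degree at most $d$;
2. $\sum_{h>0}h\,\zeta(h)=\gamma$;
3. $\sum_h(1+|h|)\,|\zeta(h)|\le1/200$.

*Proof of Claim 1.* For odd $h$ with $|h|\le d$, let

$$b_h=\binom{d}{(d+h)/2}\Big/\binom{d}{(d+1)/2},\qquad \omega_h=\frac{(-1)^{(h-1)/2}\,b_h}{h(4-h^2)}=\omega_{-h}.$$

For a function $P$, let $P^*$ be its quadratic interpolant at $-2,0,2$. Define $\zeta_0$ by

$$\sum_h\zeta_0(h)P(h)=\sum_{h\text{ odd}}\omega_h\big(P(h)-P^*(h)\big).$$

If $P$ is a polynomial of degree at most $d$, then $(P-P^*)/(h(4-h^2))$ is a polynomial of degree less than $d$. The right side is a multiple of its $d$-th finite difference, and so vanishes.

The function $\zeta_0$ is even. It equals $\omega_h=O(|h|^{-3})$ at odd $h$, and $-\frac18\sum_h\omega_hh^2$ at $\pm2$. The last sum is bounded, because for $h\ge3$ its terms alternate in sign and decrease in absolute value. The only other nonzero value is $\zeta_0(0)$, which is bounded because all values sum to zero. Hence $\sum_h(1+|h|)|\zeta_0(h)|=O(1)$.

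Finally, $P(h)=|h|$ has $P^*(h)=h^2/2$, so

$$2\sum_{h>0}h\,\zeta_0(h)=\sum_{h>0\text{ odd}}\frac{(-1)^{(h-1)/2}\,b_h}{h+2}\ge\frac13-\frac15.$$

Rescaling $\zeta_0$ proves the claim. ∎

*Marker ballots.* A ballot on the $4d$ markers has *level* $h$ if it approves $2d-h$ of them. Let $U_h$ be the uniform distribution on level $h$. For a set $T$ of $\ell\le d$ markers and $y\in\{0,1\}^T$, we use three facts.

- $(U_h)_T(y)$ is a polynomial in $h$ of degree at most $\ell$, by the formula for sampling without replacement.
- $(U_0)_T(y)\ge4^{-\ell}$, by the same formula.
- $(U_h)_T$ and $(U_0)_T$ are at total variation distance at most $\ell|h|/(4d)$, since the two ballots can be coupled to differ in $|h|$ uniformly placed positions.

Let $A=\lceil d^{d/4}\rceil$. Obtain measures $\tau^1$ and $\tau^0$ from

$$U_0+U_{2d}+\sum_{h>0}|\zeta(h)|\,U_h\qquad\text{and}\qquad U_0+\sum_{h<0}|\zeta(h)|\,U_h,$$

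respectively, by rounding each point mass up to a multiple of $1/A$. Since $2^{4d}/A\to0$, they exceed $U_0+U_{2d}$ and $U_0$ by total mass at most $1/100$ each. For a parameter $\theta\in[0,1/d]$, put

$$Y=\theta U_0+\sum_{h>0}\zeta(h)(U_h-U_0),\qquad \mu^1=\tau^1+Y,\qquad \mu^0=\tau^0-Y+\sum_h\zeta(h)U_h.$$

Checking positive, negative and zero levels separately shows that $\mu^1$ and $\mu^0$ are nonnegative. By Claim 1 and the first fact,

$$\mu^1_T=\tau^1_T+Y_T,\qquad\mu^0_T=\tau^0_T-Y_T\qquad\text{whenever }|T|\le d.\tag{6}$$

The superscript will be the opinion on the optimal proposal $w$.

*Choosing $\theta$.* Let $\kappa\in(0,1/2]$ be a small rational constant. For a marker ballot $t$ of level $h$, define

$$\psi(h)=\sum_{|T|\le d}\Big(\frac{\kappa}{4d}\Big)^{|T|}\phi_T(t_T),\qquad \phi_T=\frac{\mu^1_T}{\tau^1_T}-\frac{\mu^0_T}{\tau^0_T}=Y_T\Big(\frac1{\tau^1_T}+\frac1{\tau^0_T}\Big).$$

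This will be the incentive to approve $w$. By symmetry it depends only on $h$, so it equals its average over $t\sim U_h$.

For $|T|=\ell$, the facts above give $|Y_T|\le(\ell+1)/d$ and $|\phi_T|\le2(\ell+1)4^\ell/d$. The coefficients of the sets of size $\ell$ sum to at most $\kappa^\ell/\ell!$. Therefore the sets with $\ell\ge2$ contribute $O(\kappa^2/d)$ to $\psi(0)$. By the third fact, they contribute $O(\kappa^2|h|/d^2)$ to $\psi(h)-\psi(0)$.

Let $J_\emptyset,J_0,J_1$ be the values of $1/\tau^1_T+1/\tau^0_T$ on the empty ballot, on one rejected marker and on one approved marker. They lie in $[1.4,1.5]$, $[2.6,2.7]$ and $[3.9,4]$, respectively. The corresponding values of $Y_T$ are $\theta$, $\frac\theta2+\frac\gamma{4d}$ and $\frac\theta2-\frac\gamma{4d}$. Thus

$$\psi(0)=\theta\Big(J_\emptyset+\frac{\kappa(J_0+J_1)}4\Big)-\frac{\kappa\gamma(J_1-J_0)}{8d}+O\Big(\frac{\kappa^2}d\Big),$$

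$$\psi(h)-\psi(0)=\frac{\kappa h}{4d}\Big(\frac{\gamma(J_0+J_1)}{4d}-\frac{\theta(J_1-J_0)}2\Big)+O\Big(\frac{\kappa^2|h|}{d^2}\Big).$$

Take $\kappa$ sufficiently small, independently of $d$. Then $\psi(0)$ is negative at $\theta=\kappa\gamma/(64d)$ and positive at $\theta=\kappa\gamma/d$. It is affine in $\theta$, and we fix $\theta$ to be its root between these values. For small $\kappa$, the second formula now shows that

$$\psi(h)\ge0\ \text{ for }h\ge0,\qquad\psi(h)\le0\ \text{ for }h\le0.\tag{7}$$

*The instance.* The proposals are the markers, $w$, and a rival $c$. Write $|\tau^b|$ for the total mass of $\tau^b$. Choose a multiple $M$ of $1/A$ in $[\,|\tau^1|+\theta/3,\ |\tau^1|+\theta/2\,]$. Put $W=|\tau^0|+|\tau^1|+M\in[5,6]$ and $\lambda=AW$.

- Voters of weight $M/W$, and $AM$ dReps, approve only $c$.
- For each marker ballot $t$ and each $b\in\{0,1\}$, voters of weight $\mu^b(t)/W$, and $A\tau^b(t)$ dReps, reject $c$, have marker ballot $t$, and have opinion $b$ on $w$.

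Attention is independent, with $a_c=1$, $a_w=1/d!$, and $a=\kappa/(4d+\kappa)$ for each marker. Hence $s\le2$. The set of examined markers equals $T$ with probability $(1-a)^{4d}(\kappa/(4d))^{|T|}$, where $(1-a)^{4d}\ge e^{-\kappa}$.

Call a revealed set *short* if it contains at most $d$ markers. The other sets have total probability at most $\binom{4d}{d+1}a^{d+1}\le1/d!$, and $1/d!=o(1/(d\lambda^2))$. Since $A4^{-d}\ge2$, every voter with a short set is matched at least twice. She therefore remains matched after any single deviation, and her threshold is irrelevant.

*Equilibrium.* By (6), $\mu_S=\tau_S$ for every short $S\not\ni w$. Suppose that a dRep changes her position on $c$ or on a marker. Her type then changes on some set consisting of $c$ and one marker, which has probability $\Omega(1/d)$. By Observation 1, she loses $\Omega(1/(d\lambda^2))$ on the short sets without $w$. She gains at most $2/d!$ on all other sets, so the deviation is unprofitable.

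Suppose instead that she changes only $w$. This affects only its readers, and she gains at most $a_w/d!$ from those whose sets are not short. There are two cases.

- If she approves $c$, she loses all her weight from readers of $w$ with short sets. This weight is $\Omega(a_w/\lambda)$.
- Otherwise, let $t$ be her marker ballot and $b$ her original position on $w$. Her weight from readers of $w$ with short sets changes by
$$\frac{a_w(1-a)^{4d}}{\lambda}\sum_{|T|\le d}\Big(\frac\kappa{4d}\Big)^{|T|}\left(\frac{\mu^{1-b}_T(t_T)}{\tau^{1-b}_T(t_T)+1/A}-\frac{\mu^b_T(t_T)}{\tau^b_T(t_T)}\right).$$
Her level is nonnegative if $b=1$ and nonpositive if $b=0$. By (7), the sum would therefore be nonpositive without the terms $1/A$. These terms only decrease it, and the one for $T=\emptyset$ decreases it by $\Omega(1/A)$. So she loses $\Omega(a_w/\lambda^2)$.

In both cases she loses more than she gains. The profile is an equilibrium.

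*Outcome.* We have $\Delta(\mu,\tau)\le4/d!$, so by Lemma 2 each score is within $2/d!$ of $\tau[j]$. Now $W\tau[c]\ge W\tau[w]+\theta/3\ge2$, whereas $W\tau[j]\le1.02$ for every marker $j$. Thus $c$ wins. Since $W\,sc(w)=|\tau^1|+\theta$ and $W\,sc(c)=M$, the loss is at least $\theta/12\ge\kappa\gamma/(768d)$.

Take $d$ to be the largest odd integer below $\kappa\gamma/(768\varepsilon)$. The theorem follows from $\ln\lambda\ge\frac d4\ln d$. ∎

## 4 Discussion and Future Directions

Under independent attention, competition for delegated weight can replace both the knowledge and the goodwill of the dReps, up to a small additive error. Let $\Lambda(s,\varepsilon)$ be the least number of dReps from which on every pure equilibrium has loss at most $\varepsilon$, over all thresholds and all such instances with at most $s$ examined proposals on average. We have shown that $\Lambda$ is finite, that $\log\Lambda=\Theta(s)$ as $s\to\infty$ for fixed $\varepsilon<1/2$, and that $\log\Lambda=\tilde\Theta(1/\varepsilon)$ as $\varepsilon\to0$ for fixed $s\ge2$. The constants in Theorems 4 and 5 are far from practical, and Theorem 2 is the more informative bound for moderate numbers of dReps.

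Several questions remain open.

- *The exact bound.* We have not determined the joint dependence on $s$ and $\varepsilon$. We also do not know whether exponential dependence on $s$ is needed under majority agreement.
- *Pure equilibria.* We know that they always exist only under full agreement. For other thresholds, existence relies on mixed equilibria, for which our bound has a logarithmic dependence on $m$.
- *Opinion-dependent attention.* Proposition 3 shows that correlated attention can already cause a constant loss. It would be interesting to know which recommendation systems, choosing a voter's next proposal from her earlier answers, preserve the guarantee.
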